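# Matching the Best Primal and Dual Block Step-lengths for the Group Lasso with Smooth and Non-smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized accelerated method for the Group Lasso and, more generally, for minimizing a row-separable convex loss of $Ax$ plus a group-separable convex penalty. Each term of the loss may be smooth, Lipschitz, or the $p$-th power of a Euclidean norm with $1\le p\le2$. The method updates all groups in parallel and accesses $A$ only through products with $A$ and $A^\top$. As it runs, it chooses a step-length for each group and a smoothing parameter for each loss term. With high probability, its number of products is within a polylogarithmic factor of the standard iteration bound for FISTA, or for the diagonally preconditioned primal-dual method, under the best block step-lengths for the unknown solution. As a consequence, $\ell_\infty$ regression over the unit box can be solved to accuracy $\epsilon\|A\|_{\infty\to\infty}$ with $\tilde O(1/\epsilon)$ products and no access to the entries of $A$. We also show that a deterministic method cannot give the same guarantee against all comparison points. Our bounds count products in exact arithmetic, with block subproblems and scalar equations solved exactly.

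**Keywords** Group Lasso · variable step-lengths · diagonal preconditioning · smoothing · Grothendieck's inequality

## 1 Introduction

The speed of a first-order method for sparse regression depends on how the features and the observations are scaled. The Group Lasso [25],

$$\min_x\ \frac12\|Ax-b\|^2+\lambda\sum_{j=1}^J\|x_j\|, \tag{1}$$

and its versions with the hinge, quantile, absolute or square-root loss are all instances of

$$\min_x\ F(x)=f(Ax)+h(x)=\sum_{i=1}^N f_i(A^ix)+\sum_{j=1}^J h_j(x_j). \tag{2}$$

Here $A\in\mathbb R^{n\times m}$ has row blocks $A^i$ and column blocks $A_j$, the functions $f_i$ and $h_j$ are convex, and $\|\cdot\|$ is the Euclidean or spectral norm.

Qin, Scheinberg and Goldfarb [22] gave each group in (1) its own step-length. Their ISTA-BC method searches for these step-lengths separately, but has to visit the groups in sequence. Their ISTA-MS method is parallel, but fixes the ratios of the step-lengths in advance and has an $O(1/k)$ guarantee. This raises the question of whether a parallel accelerated method can find a good vector of step-lengths by itself. The best vector depends on the unknown solution. For a non-smooth loss there is also a vector of dual step-lengths, and the two have to be chosen together.

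Several approaches address parts of this question. For smooth strongly convex problems, multidimensional backtracking [16] comes within a factor $\sqrt{2m}$ of optimally scaled gradient descent, and online scaling [11] matches it asymptotically. A diagonal scaling that nearly attains the best condition number $\kappa^*$ of a positive definite matrix can be computed with $\tilde O((\kappa^*)^{1.5})$ products [12]. Accelerated versions of AdaGrad [8][9] adapt to each coordinate, with bounds in terms of the $\ell_\infty$ diameter of the domain. Accelerated coordinate methods [10] can do less total work than methods based on full products, but they need access to individual blocks.

For non-smooth losses, Pock and Chambolle [21] compute fixed primal and dual step-lengths from the entries of $A$. For games between a box and a simplex, where fixed step-lengths lose a power of the dimension, Sherman [23] obtained an $\tilde O(1/\epsilon)$ bound by area convexity (see also [14]). His method also multiplies by the matrix of absolute values of the entries of $A$.

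We answer the question, up to logarithmic factors, for both vectors at once and for every loss that is smoothable in the sense of Section 2.1. To describe the result, start at $0$, let $x^*$ be a solution, and consider the product of trust regions $\{v:\|v_j\|\le\|x_j^*\|/k\}$. The loss has a natural modulus, which bounds its linearization error up to a constant. If this modulus is at most $\epsilon$ on the product of trust regions, then with high probability our method finds an $\epsilon$-optimal point using $\tilde O(k)$ products with $A$ and $A^\top$ (Theorem 1). Throughout, $\tilde O$ hides powers of the logarithms of its argument, of the dimensions and of the inverse failure probability.

This matches the bounds for FISTA [2] and for the primal-dual method [4][21] under every admissible choice of block step-lengths. It recovers Sherman's rate for $\ell_\infty$ regression without the entries of $A$. It also gives an $\tilde O(1/\epsilon)$ bound for consistent linear systems measured in the $\ell_q\to\ell_p$ operator norm whenever $p\le2$ or $q\ge2$. To our knowledge, no earlier method attains these bounds from products alone. Finally, Theorem 2 shows that randomization is necessary for the guarantee of Theorem 1.

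The analysis uses Nesterov's estimate sequences and smoothing [19], and the variational form of group norms [1]. Bounds that adapt to the comparison point are familiar from online learning [20]. Our line-search uses a trace potential and random power iterations, as in packing semidefinite programs and robust statistics [6][13]. The last ingredient is Grothendieck's inequality [7]. The new device is an accounting scheme in which every reduction of a step-length raises the estimate function enough to pay for additional smoothing.

## 2 Block Step-lengths and Smoothing

### 2.1 Smoothable losses

We use a variant of the notion of smoothability in [3].

**Assumption 1** No block $A^i$ or $A_j$ is zero. Each $h_j$ is proper, closed and convex. Each $f_i$ is finite and convex, and comes with a function $\delta_i:(0,\infty)\to[0,\infty]$ that is finite near $0$ and not identically zero, such that $\delta_i(d)/d$ is non-decreasing. Whenever $\delta_i(d)<\infty$, we can evaluate the gradient of a convex function $f_{i,d}$ that has a $(1/d)$-Lipschitz gradient and satisfies

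$$f_i-\delta_i(d)\le f_{i,d}\le f_i .$$

Define the modulus

$$\omega_i(\rho)=\inf_{d>0}\Big\{\frac{\rho^2}{2d}+\delta_i(d)\Big\}.$$

The following kinds of terms may be mixed in one problem.

1. If $\nabla f_i$ is $L_i$-Lipschitz, take $f_{i,d}=f_i$ and $\delta_i(d)=0$ for $d\le1/L_i$, and $\delta_i(d)=\infty$ otherwise. Then $\omega_i(\rho)=L_i\rho^2/2$.
2. If $f_i$ is $G_i$-Lipschitz, take its Moreau envelope and $\delta_i(d)=G_i^2d/2$. Then $\omega_i(\rho)=G_i\rho$.
3. Let $f_i(r)=s^p/p$ with $s=\|r-b_i\|$ and $1\le p<2$. Take $\delta_i(d)=(\frac1p-\frac12)d^{p/(2-p)}$. Let $f_{i,d}=s^2/(2d)$ for $s\le d^{1/(2-p)}$, and $f_{i,d}=s^p/p-\delta_i(d)$ otherwise. Then $\omega_i(\rho)=\rho^p/p$.

Our bounds are expressed through

$$\Omega(u)=\sup\Big\{\sum_i\omega_i(\|A^iv\|):\ \|v_j\|\le\|u_j\|,\ j=1,\dots,J\Big\}. \tag{3}$$

This quantity is unchanged when the problem is rewritten in different units for each group and each row block. Groups with $u_j=0$ do not affect it.

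### 2.2 Fixed step-lengths

For positive vectors $t\in\mathbb R^J$ and $d\in\mathbb R^N$, let $M(t)=\sum_jt_jA_jA_j^\top$ and $D=\mathrm{diag}(d_1I,\dots,d_NI)$. We write $\|w\|_D^2=w^\top Dw$ and $f_d(r)=\sum_if_{i,d_i}(r_i)$. A matrix and its transpose have the same norm, so

$$M(t)\preceq\Lambda D\iff\|Ax\|^2_{D^{-1}}\le\Lambda\sum_j\frac{\|x_j\|^2}{t_j}\quad\text{for all }x. \tag{4}$$

We call $(t,d)$ *admissible* if this holds with $\Lambda=1$. For every admissible pair, (3) and (4) give

$$\Omega(u/k)\le\sum_j\frac{\|u_j\|^2}{2k^2t_j}+\sum_i\delta_i(d_i). \tag{5}$$

Let $u=x^*-x^{(0)}$. Up to an absolute constant, the right side of (5) is the standard error bound after $k$ iterations of FISTA with step-lengths $t_j$, applied to $f_d(Ax)+h(x)$.

For Lipschitz losses, it also covers the primal-dual method [4][21] with primal steps $\tau_j$ and dual steps $\sigma_i$. The step condition of that method says that $t_j=\tau_j/k$ and $d_i=1/(k\sigma_i)$ are admissible. The right side of (5) then becomes

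$$\frac1{2k}\Big(\sum_j\frac{\|u_j\|^2}{\tau_j}+\sum_i\frac{G_i^2}{\sigma_i}\Big),$$

which is the standard bound for that method up to a constant.

No pair chosen from $A$ alone comes close to $\Omega$ for every solution. For example, take $A=I_J$, $F(x)=\|x-b\|_1$ and $x^{(0)}=0$. If $b$ is the unit vector of the coordinate with the smallest $t_j$, the right side of (5) is at least $\sqrt J/k$. The left side is $1/k$.

## 3 FISTA with Two-sided Scaling (FISTA-TS)

The inputs are a starting point $x^{(0)}$, an accuracy $\epsilon>0$, a number of iterations $K$, and a failure probability $\eta\in(0,1/2)$.

### 3.1 Normalization

We translate the variables so that $x^{(0)}=0$. By Assumption 1 there is a $d_i^0$ with $\delta_i(d_i^0)\le\epsilon/(4N)<\delta_i(2d_i^0)$. Replace $A^i$, $f_i(r)$ and $\delta_i(d)$ by $A^i/\sqrt{d_i^0}$, $f_i(\sqrt{d_i^0}\,r)$ and $\delta_i(d_i^0d)$. Then

$$\delta_i(1)\le\frac{\epsilon}{4N}<\delta_i(2). \tag{6}$$

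Next we rescale the groups so that, for a known $T=2^Q$ with integer $Q\ge2$,

$$\|A_j\|^2\ge2NJ\quad\text{for all }j,\qquad\sum_j\|A_j\|^2\le T. \tag{7}$$

One product suffices for this. Let $\chi=\eta/(4J)$ and draw $\zeta\sim\mathcal N(0,I_n)$. Considering the top singular vector of $A_j$ shows that $\|A_j^\top\zeta\|<\chi\|A_j\|$ has probability at most $\chi$. By Markov's inequality, so does $\|\zeta\|^2>n/\chi$.

Rescale group $j$ so that $\|A_j^\top\zeta\|^2=2NJn/\chi$, and let $T$ be the least power of two that is at least $2NJ^2n/\chi^3$. Then (7) holds with probability at least $1-\eta/2$, and $Q=O(\log(mn/\eta))$. We assume (7) from now on. If it fails and a step below is undefined, the algorithm stops.

The remaining parameters are

$$L=10240\,Q^3,\qquad a_k=\frac{k}{2L},\qquad\alpha_k=\sum_{l\le k}a_l=\frac{k(k+1)}{4L},\qquad\nu=\Big\lceil\log_4\frac{444\,nKQ}{\eta}\Big\rceil .$$

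Note that $a_k^2/\alpha_k\le1/L$.

### 3.2 The group subproblems

Each group has a *price* $y_j\ge0$ and chooses its own step-length $t_j\in[1/T,1]$. Let $\beta=1/Q$ and $c(t)=t^{1+\beta}/(1+\beta)$. On $[1/T,1]$ we have $t/4\le c(t)\le t$.

Iteration $k$ linearizes the currently smoothed loss at a point $\hat x$. This gives $\xi^{(k)}=\nabla f_d(A\hat x)$ and the model

$$m_k(x)=f_d(A\hat x)+\langle\xi^{(k)},A(x-\hat x)\rangle+h(x).$$

The estimate function is

$$\Psi_k(x,t;y)=\sum_{l=1}^ka_lm_l(x)+\sum_j\Big(\frac{\|x_j\|^2}{2t_j}+\frac{y_j}2c(t_j)\Big). \tag{8}$$

It is jointly convex in $(x,t)$ and separates over the groups. We always keep $(z,t)$ equal to its minimizer at the current prices, and we write $V$ for the minimum value.

The minimizer for group $j$ is unique when $y_j>0$. When $y_j=0$ we take the one with the smallest $t_j$. Comparing the objective at two prices shows that the response $t_j(y_j)$ is non-increasing. It is continuous on $[0,\infty)$, because limits of minimizers are minimizers. It tends to $1/T$ as $y_j\to\infty$.

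For $h_j=\lambda_j\|\cdot\|$ the solution is explicit. With $s=\sum_{l\le k}a_lA^\top\xi^{(l)}$, set

$$\theta_j=-\frac{s_j}{\|s_j\|}\max(0,\|s_j\|-\alpha_k\lambda_j).$$

Then $t_j$ is the projection of $(\|\theta_j\|^2/y_j)^Q$ onto $[1/T,1]$, and $z_j=t_j\theta_j$. Here $0/0=0$.

### 3.3 Two-sided backtracking

The line-search looks for a vector $w$ along which $M(t)$ is too large relative to $D$. It then raises each price $y_j$ in proportion to $\|A_j^\top w\|^2$, which shortens the steps of the groups responsible.

At the same time, it credits row block $i$ with a *payment* proportional to $d_i\|w_i\|^2$. These payments accumulate in an account $\pi_i$. When the account reaches its capacity $\alpha_K\delta_i(2d_i)$, the parameter $d_i$ doubles. The vector $w$ is truncated so that no account overflows.

**Algorithm 3.1** BACKTRACK$(\tau)$, for $\tau>1$

1. Draw a fresh $\zeta\sim\mathcal N(0,I_n)$. With $H=D^{-1/2}M(t)D^{-1/2}$, set $r\leftarrow D^{-1/2}H^\nu\zeta$.
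2. While $r\ne0$:
   - (a) For each $i$ with $r_i\neq0$, set $\gamma_i\leftarrow\dfrac{\alpha_K\delta_i(2d_i)-\pi_i}{d_i\|r_i\|^2}\in(0,\infty]$. Let $\bar\gamma$ be a median element of these numbers.
   - (b) Set $w_i\leftarrow\sqrt{\gamma_i/\bar\gamma}\,r_i$ if $r_i\ne0$ and $\gamma_i<\bar\gamma$, and $w_i\leftarrow r_i$ otherwise. Set $e_j\leftarrow\|A_j^\top w\|^2$.
   - (c) Let $\gamma$ be the least number in $[0,\bar\gamma]$ with $\sum_jt_j(y_j+\gamma e_j)\,e_j\le\tau\|w\|_D^2$. If there is none, let $\gamma=\bar\gamma$.
   - (d) Set $y\leftarrow y+\gamma e$ and $\pi_i\leftarrow\pi_i+\gamma d_i\|w_i\|^2$ for all $i$. Update $(z,t)$.
   - (e) If $\gamma<\bar\gamma$, set $r\leftarrow r-w$. Otherwise, for each $i$ with $r_i\neq0$ and $\gamma_i\le\bar\gamma$, set $d_i\leftarrow2d_i$, $\pi_i\leftarrow0$ and $r_i\leftarrow0$.

The number $\gamma$ is finite even when $\bar\gamma=\infty$, since $\sum_je_j/T\le\|w\|^2\le\|w\|_D^2$. The accounts that become full in (d) are exactly those that are reset in (e). In particular, $\delta_i(d_i)$ is always finite.

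Each pass through the loop at least halves the number of non-zero blocks of $r$. Since $T\ge2N$, there are at most $Q$ passes. A call therefore uses at most $2\nu+Q$ products. During a call, $t$ does not increase and $d$ does not decrease.

The total payment in one pass is $\gamma\|w\|_D^2$. If $\gamma>0$, continuity shows that the new step-lengths $t'$ satisfy $\sum_jt_j'e_j\ge\tau\|w\|_D^2$. Evaluating (8) at the new minimizer with the old prices, we get

$$V_{\rm new}-V_{\rm old}\ \ge\ \frac\gamma2\sum_je_jc(t_j')\ \ge\ \frac\tau8\cdot(\text{payment}). \tag{9}$$

### 3.4 The accelerated method

Each iteration backtracks in $Q$ phases, halving the threshold each time. It then moves toward an average of all the trial points. The weights are $\mu_\ell=2^{-\ell}$ for $1\le\ell<Q$ and $\mu_Q=2^{1-Q}$.

**Algorithm 3.2** FISTA-TS

1. Normalize as in Section 3.1. Set $x^{(0)}=z=0$, $t_j=1/T$, $y=0$, $d_i=1$ and $\pi=0$.
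2. For $k=1,\dots,K$:
   - (a) Set $\hat x\leftarrow(\alpha_{k-1}x^{(k-1)}+a_kz)/\alpha_k$. Form $m_k$, and update $(z,t)$ to the minimizer of $\Psi_k$.
   - (b) For $\ell=Q,Q-1,\dots,1$ (*phase* $\ell$): record $z^{[\ell]}\leftarrow z$, and then call BACKTRACK$(2^{\ell+5})$ a total of $2600\nu$ times.
   - (c) Set $\tilde z\leftarrow\sum_\ell\mu_\ell z^{[\ell]}$ and $x^{(k)}\leftarrow(\alpha_{k-1}x^{(k-1)}+a_k\tilde z)/\alpha_k$.
3. Return $x^{(K)}$ and $\bar\xi=\sum_ka_k\xi^{(k)}/\alpha_K$, in the original units.

## 4 Convergence Rate Analysis for FISTA-TS

### 4.1 Growth of the estimate function

**Lemma 1** *Let $(z,t)$ minimize $\Psi_k(\cdot,\cdot;y)$, with value $V$. Then for all $x$ and all $t'\in[1/T,1]^J$,*

$$\Psi_k(x,t';y)\ge V+\frac1{5Q}\sum_j\frac{\|x_j-z_j\|^2}{t_j+t_j'}.$$

*Proof* We treat one group and drop its index. Let $\theta=z/t$. By optimality in $x$, the vector $-\theta$ is a subgradient at $z$ of this group's part of $\sum_la_lm_l$. Hence the increase in $\Psi_k$ is at least

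$$\frac{\|x\|^2}{2t'}-\frac{\|z\|^2}{2t}-\langle\theta,x-z\rangle+\frac y2\big(c(t')-c(t)\big)=\frac{\|x-t'\theta\|^2}{2t'}+\frac12\int_t^{t'}\big(ys^\beta-\|\theta\|^2\big)\,ds .$$

By optimality in $t$, we have $yt^\beta\ge\|\theta\|^2$ if $t'>t$, and $yt^\beta\le\|\theta\|^2$ if $t'<t$. In both cases the integral is at least $\|\theta\|^2\int_t^{t'}((s/t)^\beta-1)\,ds$.

For $s\ge t$ we have $(s/t)^\beta-1\ge\beta\ln(s/t)\ge\beta(s-t)/s$. For $s\le t$, concavity gives $1-(s/t)^\beta\ge\beta(t-s)/t$. The increase is therefore at least

$$\frac1{t+t'}\Big(\frac{\|x-t'\theta\|^2}2+\frac{\|(t'-t)\theta\|^2}{4Q}\Big)\ge\frac{\|x-z\|^2}{(2+4Q)(t+t')},$$

by the Cauchy–Schwarz inequality. Finally, $2+4Q\le5Q$. □

### 4.2 Progress of the line-search

**Lemma 2** *Let $\tau>1$ and $\Lambda=32Q\tau$, and suppose that $M(t)\preceq\Lambda D$. After $2600\nu$ calls of BACKTRACK$(\tau)$, we have $M(t)\preceq(\Lambda/2)D$ with probability at least $1-222\,n\,4^{-\nu}$.*

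*Proof* The hypothesis persists through all the calls. Consider one call, and condition on the state $t,D,H$ at its start. Let $t'$ be the final step-lengths, and let $E$ be the set of row blocks whose $d_i$ is doubled. Each of these is doubled exactly once. Put

$$g=H^\nu\zeta,\qquad v=D^{-1/2}g,\qquad X_j=t_j\|A_j^\top v\|^2,\qquad\theta_j=1-t_j'/t_j .$$

*What the call achieves.* Step (e) decomposes $v$ as $\sum_lw^l+r^E$. Here the $w^l$ are the at most $Q$ subtracted vectors, and $r^E$ collects the deleted blocks and is supported on $E$. In block $i$, all these pieces are non-negative multiples of $v_i$. Thus

$$\sum_l\|w^l\|_D^2\le\|g\|^2,\qquad\|r^E\|_D^2\le\sum_{i\in E}\|g_i\|^2 .$$

When $w^l$ was subtracted, the inequality in (c) held, and no $d_i$ on its support had been doubled in this call. So $\|w^l\|^2_{M(t')}\le\tau\|w^l\|_D^2$. The triangle inequality gives

$$\|v\|^2_{M(t')}\le2\tau Q\|g\|^2+2\Lambda\sum_{i\in E}\|g_i\|^2 .$$

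Since $\|v\|^2_{M(t')}=g^\top Hg-\sum_j\theta_jX_j$, this reads

$$g^\top Hg-\frac\Lambda{16}\|g\|^2\le\sum_j\theta_jX_j+2\Lambda\sum_{i\in E}\|g_i\|^2. \tag{10}$$

*The potential.* Let $\Phi=\operatorname{tr}H^{2\nu+1}$, and let $\Delta$ be its decrease during the call. We use the following inequality (cf. [13]):

$$0\preceq B\preceq H\ \Longrightarrow\ \operatorname{tr}B^{2\nu+1}\le\operatorname{tr}(BH^{2\nu}). \tag{11}$$

It holds because a unit eigenvector $o$ of $B$ with eigenvalue $s$ satisfies $o^\top H^{2\nu}o\ge(o^\top Ho)^{2\nu}\ge s^{2\nu}$.

The new value of $H$ is $S\tilde HS$, where $\tilde H=D^{-1/2}M(t')D^{-1/2}\preceq H$, and $S$ is diagonal with entries $1/\sqrt2$ on $E$ and $1$ elsewhere. Its ordered eigenvalues are at most those of $\tilde H$. They are also at most those of $SHS$, which equal those of $H^{1/2}S^2H^{1/2}$. Applying (11) to $\tilde H$ and to $H^{1/2}S^2H^{1/2}$ gives

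$$\Delta\ge\sum_j\theta_j\,\mathbb EX_j,\qquad\Delta\ge\frac12\sum_{i\in E}\operatorname{tr}(H^{2\nu+1})_{ii}, \tag{12}$$

where $(\cdot)_{ii}$ denotes a diagonal block.

Let $Z=n\Lambda(\Lambda/4)^{2\nu}$. Treating the eigenvalues above and below $\Lambda/4$ separately gives $\Lambda H^{2\nu}\preceq4H^{2\nu+1}+(Z/n)I$. Since $\mathbb E\|g_i\|^2=\operatorname{tr}(H^{2\nu})_{ii}$, it follows that

$$\Lambda\,\mathbb E\|g\|^2\le4\Phi+Z,\qquad\Lambda\sum_{i\in E}\mathbb E\|g_i\|^2\le8\Delta+Z. \tag{13}$$

*Expected decrease.* If $X$ is the squared norm of a centered Gaussian vector, then $\mathbb EX^2\le3(\mathbb EX)^2$. Let $\theta\in[0,1]$ be any random variable, possibly dependent on $X$. When $\mathbb EX>0$ we have $\theta X\le27\theta\,\mathbb EX+X^2/(108\,\mathbb EX)$. Hence in all cases

$$\mathbb E[\theta X]\le27\,\mathbb E\theta\,\mathbb EX+\mathbb EX/36 .$$

Apply this to each term on the right of (10), using the indicator of $i\in E$ in the second sum. With (12), (13) and $\sum_j\mathbb EX_j=\mathbb E\,g^\top Hg=\Phi$, we obtain

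$$\Phi-\frac{4\Phi+Z}{16}\le27\,(17\,\mathbb E\Delta+2Z)+\frac{9\Phi+2Z}{36}.$$

Therefore $\mathbb E\Delta\ge(\Phi-110Z)/918$.

Before the first call, $\Phi\le n\Lambda^{2\nu+1}=16^\nu Z$. Since $2600/918>\ln16$, the expected value of $\Phi$ after $2600\nu$ calls is at most $111Z$. By Markov's inequality, the probability that $\|H\|>\Lambda/2$ at that time is at most $111Z/(\Lambda/2)^{2\nu+1}=222\,n\,4^{-\nu}$. □

Let $\Lambda_\ell=1024\,Q\,2^\ell$. By (7), we always have $M(t)\preceq TI\preceq\Lambda_QD$. Call the run *successful* if (7) holds and every phase $\ell$ of every iteration ends with $M(t)\preceq\Lambda_{\ell-1}D$. By Lemma 2 and a union bound over the $KQ$ phases, the run is successful with probability at least $1-\eta$.

### 4.3 The estimate sequence

Let $V_k$ be the value of $V$ at the end of iteration $k$, so that $V_0=0$. Let $P_k$ be the total payment during iteration $k$, and let $P=\sum_kP_k$.

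**Lemma 3** *In a successful run, $\alpha_KF(x^{(K)})\le V_K-5P+\alpha_K\epsilon/4$.*

*Proof* Fix $k$. Let $(z,t)$ be the minimizer at the end of iteration $k-1$. Let $d^{(k)}$ and $D$ be the smoothing parameters at the end of iteration $k$. Let $t^{[\ell]}$ and $V^{[\ell]}$ be the values at the start of phase $\ell$, and put $V^{[0]}=V_k$. Since $d$ never decreases,

$$M(t^{[\ell]})\preceq\Lambda_\ell D,\qquad M(t)\preceq\Lambda_0D .$$

For $k=1$, the second inequality follows from (7).

By (9), $V^{[\ell-1]}-V^{[\ell]}$ is at least $2^{\ell+2}$ times the payment in phase $\ell$. Since $\sum_{l\ge\ell}\mu_l=2^{1-\ell}$,

$$V_k-\sum_\ell\mu_\ell V^{[\ell]}=\sum_\ell2^{1-\ell}\big(V^{[\ell-1]}-V^{[\ell]}\big)\ge8P_k .$$

Prices never decrease, so Lemma 1 for $\Psi_{k-1}$ gives

$$V^{[\ell]}\ge V_{k-1}+a_km_k(z^{[\ell]})+\frac1{5Q}\sum_j\frac{\|z_j^{[\ell]}-z_j\|^2}{t_j^{[\ell]}+t_j}.$$

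Average these inequalities with the weights $\mu_\ell$, using the convexity of $m_k$ and of $(x,s)\mapsto\|x\|^2/s$. The averaged denominators $\sigma=t+\sum_\ell\mu_\ell t^{[\ell]}$ satisfy $M(\sigma)\preceq(Q+2)\Lambda_0D\preceq2Q\Lambda_0D$. Since $L=10Q^2\Lambda_0$, (4) yields

$$V_k\ge V_{k-1}+8P_k+a_km_k(\tilde z)+\frac1L\|A(\tilde z-z)\|_{D^{-1}}^2. \tag{14}$$

Next we account for changes in the smoothing. Consider a row block whose parameter goes from $d$ to $d'$ in this iteration. Let $\phi$ be the linearization of $f_{i,d}$ at $r=A^i\hat x$. If $d'=d$, then $f_{i,d'}(r+s)\le\phi(r+s)+\|s\|^2/d'$ for every $s$.

Otherwise $d'\ge2d$, and so $2\delta_i(d)\le\delta_i(d')$. We have $f_{i,d'}(r)\le\phi(r)+\delta_i(d)$, and $f_{i,d'}\ge\phi-\delta_i(d')$ everywhere. Smoothness then gives

$$f_{i,d'}(r+s)\le2f_{i,d'}(r)-f_{i,d'}(r-s)+\frac{\|s\|^2}{d'}\le\phi(r+s)+\frac{\|s\|^2}{d'}+2\delta_i(d').$$

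Let $F_k(x)=f_{d^{(k)}}(Ax)+h(x)$. Let $R_k$ be the sum of $\delta_i(d_i^{(k)})$ over the blocks whose parameter changed in iteration $k$. We have shown that

$$F_k(x^{(k)})\le m_k(x^{(k)})+\|A(x^{(k)}-\hat x)\|^2_{D^{-1}}+2R_k .$$

Now $x^{(k)}-\hat x=(a_k/\alpha_k)(\tilde z-z)$. Also, $m_k$ is convex and $m_k\le F_{k-1}$. Hence

$$\alpha_kF_k(x^{(k)})\le\alpha_{k-1}F_{k-1}(x^{(k-1)})+a_km_k(\tilde z)+\frac1L\|A(\tilde z-z)\|^2_{D^{-1}}+2\alpha_KR_k ,$$

where the first term on the right is absent for $k=1$. Combining this with (14) and summing over $k$ gives

$$\alpha_KF_K(x^{(K)})\le V_K-8P+2\alpha_K\sum_kR_k .$$

Block $i$ reaches a value $d>1$ only after receiving $\alpha_K\delta_i(d)$ while at the value $d/2$. Therefore $\alpha_K\sum_kR_k\le P$. Together with (6), the same fact gives

$$\alpha_K\big(F(x^{(K)})-F_K(x^{(K)})\big)\le\alpha_K\sum_i\delta_i(d_i^{(K)})\le P+\alpha_K\epsilon/4 .$$

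The lemma follows. □

### 4.4 The main result

It remains to bound what the final prices cost a comparison point. We use Grothendieck's inequality for Euclidean blocks, which is proved in Appendix A.

**Lemma 4** *Let $W$ be a matrix with $n$ rows and row blocks $W^i$, and let $u\in\mathbb R^m$. There is a $v$ with $\|v_j\|\le\|u_j\|$ for all $j$ such that*

$$\sum_j\|u_j\|\,\|A_j^\top W\|_F\le6\sum_i\|W^i\|_F\,\|A^iv\| .$$

**Theorem 1** *Let Assumption 1 hold, and let $\Gamma=10^4Q^2=O(\log^2(mn/\eta))$. FISTA-TS uses $O(K\log^3(mnK/\eta))$ products with $A$ and $A^\top$. With probability at least $1-\eta$, the following holds simultaneously for all $u$. If*

$$\Omega\Big(\frac\Gamma K\,(u-x^{(0)})\Big)\le\epsilon, \tag{15}$$

*then, with $f^*$ the conjugate of $f$,*

$$F(x^{(K)})\ \le\ \langle\bar\xi,Au\rangle-f^*(\bar\xi)+h(u)+\epsilon\ \le\ F(u)+\epsilon. \tag{16}$$

*Proof* An iteration uses $O(Q\nu(\nu+Q))$ products, which gives the count. Both (15) and (16) are invariant under the normalization. Consider a successful run and a point $u$ that satisfies (15). Put $B=\epsilon K^2/\Gamma^2$.

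*Consequences of (15).* For any $v$ with $\|v_j\|\le\|u_j\|$, the definition of $\omega_i$ provides numbers $d_i^*>0$ with

$$\sum_i\frac{\|A^iv\|^2}{d_i^*}\le4B,\qquad\sum_i\delta_i(d_i^*)\le2\epsilon,\qquad d_i^*\le16N. \tag{17}$$

The third inequality follows from the second, because (6) gives $\delta_i(d)>d\epsilon/(8N)$ for $d\ge2$.

In particular, $\|Av\|^2\le64NB$. Take $v$ supported on group $j$ with $\|Av\|=\|A_j\|\|u_j\|$. Then (7) gives $\|u_j\|^2\le32B/J$, and so $\|u\|^2\le32B$.

*The cost of the prices.* Let $W$ have one column $\sqrt\gamma\,w$ for each execution of step (d) of Algorithm 3.1 during the run. The final prices are $y_j=\|A_j^\top W\|_F^2$. Let $Y_i=\|W^i\|_F^2$. Since $d_i\ge1$ throughout, we have $\sum_jy_j/T\le\sum_iY_i\le P$.

Evaluate (8) at $u$, with $t_j$ equal to the projection of $\|u_j\|/\sqrt{y_j}$ onto $[1/T,1]$, or $t_j=1$ if $y_j=0$. Using $c(t)\le t$, we get

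$$V_K-\sum_ka_km_k(u)\le\sum_j\Big(\|u_j\|\sqrt{y_j}+\frac{\|u_j\|^2}2+\frac{y_j}{2T}\Big)\le\sum_j\|u_j\|\sqrt{y_j}+16B+\frac P2. \tag{18}$$

Take $v$ from Lemma 4, take $d^*$ from (17) for this $v$, and let $\hat d_i=d_i^*/(16Q)$. Then

$$\sum_j\|u_j\|\sqrt{y_j}\le\sum_i\Big(\frac{9\|A^iv\|^2}{\hat d_i}+Y_i\hat d_i\Big)\le576\,QB+\sum_iY_i\hat d_i. \tag{19}$$

Let $P_{i,l}$ be the amount paid to block $i$ while $d_i=2^l$. Then

$$Y_i=\sum_{l\ge0}2^{-l}P_{i,l},\qquad P_{i,l}\le\alpha_K\delta_i(2^{l+1}).$$

A level with $2^{l+1}>\hat d_i$ contributes at most $2P_{i,l}$ to $Y_i\hat d_i$. A level with $2^{l+1}\le\hat d_i$ contributes at most

$$2\alpha_K\hat d_i\,\frac{\delta_i(2^{l+1})}{2^{l+1}}\le2\alpha_K\hat d_i\,\frac{\delta_i(d_i^*)}{d_i^*}=\frac{\alpha_K\delta_i(d_i^*)}{8Q}.$$

There are at most $Q$ levels of the second kind, since $\hat d_i\le N\le T$. Hence

$$\sum_iY_i\hat d_i\le2P+\alpha_K\epsilon/4. \tag{20}$$

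*Conclusion.* Since $K^2\le4L\alpha_K$, we have

$$(576\,Q+16)B\le584\cdot40960\cdot10^{-8}\,\alpha_K\epsilon\le\alpha_K\epsilon/4 .$$

Combining this with (18)–(20) and Lemma 3 gives

$$F(x^{(K)})\le\frac1{\alpha_K}\sum_ka_km_k(u)+\epsilon .$$

The average on the right equals $\phi(Au)+h(u)$, where $\phi$ is an affine minorant of $f$ with slope $\bar\xi$. Every such minorant satisfies $\phi(r)\le\langle\bar\xi,r\rangle-f^*(\bar\xi)\le f(r)$. This proves (16). □

**Corollary 1** *Let Assumption 1 hold, let $x^*$ solve (2), and let $k\ge1$. Suppose that some admissible pair $(t,d)$ makes the right side of (5) at most $\epsilon$ for $u=x^*-x^{(0)}$. Then FISTA-TS with $K=\lceil\Gamma k\rceil$ returns an $\epsilon$-optimal point with probability at least $1-\eta$, using $O(k\log^5(mnk/\eta))$ products.*

*Proof* By (5), condition (15) holds at $x^*$. □

The algorithm is not told the pair $(t,d)$. If $F$ can be evaluated, it need not be told $k$ either: one can run $K=1,2,4,\dots$ and keep the best point found. An $\epsilon$-optimal point then appears within the same bound, up to a constant.

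## 5 Regression and Linear Systems

### 5.1 Group-sparse regression

Let $\|\cdot\|_{p,2}$ denote the $\ell_p$ norm of the vector of Euclidean block norms. Take $x^{(0)}=0$ and define

$$C_p=\max\{\|Av\|_{p,2}:\ \|v_j\|\le\|x_j^*\|,\ j=1,\dots,J\}.$$

For the loss $\frac1p\|Ax-b\|_{p,2}^p$ with $1\le p\le2$, we have $\Omega(x^*/k)=(C_p/k)^p/p$. Theorem 1 therefore gives accuracy $\epsilon$ with $\tilde O(1+C_p/\epsilon^{1/p})$ products, for any group-separable convex penalty. The case $p=2$ contains (1), and hence the penalized multiple measurement vector problem of [22]. For $1$-Lipschitz terms, such as the hinge and quantile losses, the count is $\tilde O(1+C_1/\epsilon)$.

With a single group and the squared loss, the error is $\tilde O(\|A\|^2\|x^*\|^2/k^2)$. The exponent of $k$ thus cannot be improved in general (see [18], and [5] for randomized methods).

### 5.2 Operator norm bounds

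Let $\|A\|_{q\to p}$ be the operator norm from $\|\cdot\|_{q,2}$ to $\|\cdot\|_{p,2}$. Then $C_p\le\|A\|_{q\to p}\|x^*\|_{q,2}$ for every $q$. The dual vector in (16) lets us treat $p>2$ as well, by running the method on $A^\top$.

**Corollary 2** *Let $p,q\in[1,\infty]$ with $p\le2$ or $q\ge2$, and let $\epsilon\in(0,1)$. Suppose that $A$ has no zero row or column block, that $\|A\|_{q\to p}\le1$, and that $Au=b$ for some $u$ with $\|u\|_{q,2}\le1$. Then $\tilde O(1/\epsilon)$ products suffice to find, with high probability, an $x$ with*

$$\|x\|_{q,2}\le2,\qquad\|Ax-b\|_{p,2}\le2\epsilon .$$

*Proof* Let $K=\lceil\Gamma/\epsilon\rceil$. If $p\le2$, apply Theorem 1 with accuracy $1/p$ to

$$\frac1p\|(Ax-b)/\epsilon\|^p_{p,2}+\frac1p\|x\|^q_{q,2}.$$

For $q=\infty$, replace the second term by the indicator of the unit ball. The point $u$ satisfies (15), so the output has objective value at most $2/p$. Both bounds follow.

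If $q\ge2$, let $p'$ and $q'$ be the conjugate exponents. Apply Theorem 1 with accuracy $1$ to

$$F(w)=\frac1{q'}\|A^\top w\|^{q'}_{q',2}-b^\top w .$$

Since $b=Au$, Young's inequality gives $F\ge-1/q$. Every $w$ with $\|w\|_{p',2}\le1/\epsilon$ satisfies (15). Minimizing the middle term of (16) over these $w$ gives

$$f^*(\bar\xi)+\frac1\epsilon\|A\bar\xi-b\|_{p,2}\le1+\frac1q .$$

Here $f^*=\frac1q\|\cdot\|^q_{q,2}$, or the indicator of the unit ball if $q=\infty$. Take $x=\bar\xi$. □

For ordinary $\ell_p$ norms, the remaining range $q<2<p$ is covered by the classical methods [17][19]. The bound $\tilde O(1/\epsilon)$ therefore holds for every pair $(p,q)$. For comparison, the matrix-free solvers for $p=q=1$ and $p=q=\infty$ in [24] use $\tilde O(1/\epsilon^2)$ products. We do not claim that $1/\epsilon$ is optimal for each pair, and better exponents are known for some games over a simplex [15].

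**Corollary 3** *Let all blocks have size one, let $A$ have no zero row or column, and suppose that $\|A\|_{\infty\to\infty}\le1$. For $\epsilon\in(0,1)$, the problem $\min\{\|Ax-b\|_\infty:\|x\|_\infty\le1\}$ can be solved to accuracy $2\epsilon$, with high probability, using $\tilde O(1/\epsilon)$ products with $A$ and $A^\top$ and no other access to $A$.*

*Proof* Let $\sigma^*$ be the optimal value. For $\sigma\ge0$, apply Theorem 1 with accuracy $\epsilon$ and $K=\lceil\Gamma/\epsilon\rceil$ to

$$F(w)=\|A^\top w\|_1-b^\top w+\sigma\|w\|_1 .$$

We always have $\|\bar\xi\|_\infty\le1$, and every $w$ with $\|w\|_1\le1$ satisfies (15). If $\sigma\ge\sigma^*$, then $F\ge0$, and (16) gives $\|A\bar\xi-b\|_\infty\le\sigma+\epsilon$.

This last inequality can be tested with one product. If it fails, we conclude that $\sigma<\sigma^*$. Since $\|b\|_\infty-1\le\sigma^*\le\|b\|_\infty$, bisection needs $O(\log(2/\epsilon))$ runs. □

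## 6 Deterministic Methods

We now show that the guarantee of Theorem 1, which holds against every comparison point $u$, requires randomization. This is so even for the Lasso with nearly normalized columns.

**Theorem 2** *Let $k\ge1$ and $J\ge625k^3$. Consider a deterministic algorithm for (1) that knows $b$ and $\lambda$, and accesses $A$ through fewer than $k$ products with $A$ or $A^\top$. There is an instance with groups of size one, $n=J+2k$ and $1\le\|A_j\|^2\le3$, together with a point $u$, such that $\Omega(u)\le J/2$ and the output $x$ satisfies*

$$F(x)>F(u)+J/20 .$$

On these instances, FISTA-TS with $x^{(0)}=0$, $\epsilon=J/20$ and $K=4\Gamma$ attains $F(x)\le F(u)+J/20$ with high probability. It uses a number of products that is polylogarithmic in $J$, while a deterministic method needs at least of order $J^{1/3}$.

*Proof* Take $\lambda=1$, $b=(2\cdot\mathbf 1,0)$ and $A=\binom{I_J}{R}$, where

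$$R=\sum_{l=1}^ko_l(s_l-s_{l-1})^\top,\qquad s_0=0 .$$

The orthonormal vectors $o_l\in\mathbb R^{2k}$ and the vectors $s_l\in\mathbb R^J$ will be chosen as the queries arrive. We may assume that query $l<k$ asks for both $Ax^l$ and $A^\top w^l$. Let $x^k$ be the output, and put $w^k=0$ and $x^0=\rho_0=\mathbf 1$.

At step $l=1,\dots,k$, let $s_l$ be a vertex of the non-empty polytope

$$\Big\{s:\ 0\le s\le\rho_{l-1},\ \ s^\top x^i=\frac{\rho_{l-1}^\top x^i}{20k-l+1}\ \text{ for }0\le i\le l\Big\},$$

and put $\rho_l=\rho_{l-1}-s_l$. Choose the unit vector $o_l$ orthogonal to $o_1,\dots,o_{l-1}$ and to the last $2k$ coordinates of each of $w^1,\dots,w^l$.

For $i\le l$ we have $s_l^\top x^i=\rho_l^\top x^i/(20k-l)$, and hence $s_{l+1}^\top x^i=s_l^\top x^i$ when $l<k$. So the terms added to $R$ later do not change earlier answers, and the construction is consistent. Since $s_l\ge0$ and $\sum_ls_l\le\mathbf 1$, each column of $R$ has squared norm at most $2$.

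Let $U=\{j:(\rho_k)_j<1\}$. The total mass removed is $\sum_ls_l^\top\mathbf 1=J/20$, so at most $J/20$ coordinates of $\rho_k$ are zero. Every other element of $U$ lay strictly between its bounds in some vertex $s_l$, and $s_l$ has at most $l+1$ such coordinates. Thus $|U|\le J/20+2k^2\le J/10$.

For every $x$,

$$F(x)-\frac{3J}2\ge\frac12\|x-\mathbf 1\|^2+\frac12\|Rx\|^2,$$

with equality when $x\ge0$. Let $u$ be the indicator vector of the complement of $U$. The columns of $R$ outside $U$ vanish, so $\Omega(u)\le J/2$ and $F(u)-3J/2\le J/20$.

Now let $x=x^k$. If $\|x-\mathbf 1\|^2<J/4$, then $\rho_k^\top x\ge19J/20-J/2\ge2J/5$, and so $s_k^\top x\ge J/(50k)$. In that case the Cauchy–Schwarz inequality gives

$$\|Rx\|^2\ge\frac{(s_k^\top x)^2}k\ge\frac{J^2}{2500k^3}\ge\frac J4 .$$

In either case $F(x)-3J/2\ge J/8$, which proves the theorem. □

## 7 Conclusion

For smoothable separable losses, a parallel randomized method can match, up to logarithmic factors, the standard bounds given by the best primal and dual block step-lengths for the unknown solution. It needs only products with $A$ and $A^\top$.

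The result is a complexity bound. The constants in Algorithms 3.1 and 3.2 were chosen to keep the proofs short and are far too large for practical use, and we report no numerical experiments. We have assumed that the subproblems (8) and the scalar searches, which involve no products with $A$, are solved exactly. Losses that grow faster than quadratically are not covered by Theorem 1.

## A Proof of Lemma 4

We follow the classical truncation proof of Grothendieck's inequality (see [7, Chapter 1]), applied to Euclidean blocks. Let $r_i=\|W^i\|_F$ and $s_j=\|u_j\|$, and define

$$G=\max\{\langle w,Av\rangle:\|w_i\|\le r_i,\ \|v_j\|\le s_j\}=\max_{\|v_j\|\le s_j}\sum_ir_i\|A^iv\| .$$

Let $\bar G<\infty$ be the supremum of $\mathbb E\langle w,Av\rangle$ over random vectors with $\mathbb E\|w_i\|^2\le r_i^2$ and $\mathbb E\|v_j\|^2\le s_j^2$.

Take $w=W\zeta$ with $\zeta$ standard Gaussian, and $v_j=s_jA_j^\top w/\|A_j^\top W\|_F$, or $v_j=0$ if the denominator vanishes. This shows that $\bar G\ge\sum_j\|u_j\|\|A_j^\top W\|_F$. It therefore suffices to prove $\bar G\le6G$.

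Only second moments enter the definition of $\bar G$, so we may take $(w,v)$ to be jointly Gaussian and centered. Let $\kappa=3\sqrt3/4$. Let $w'$ and $v'$ be the blockwise projections of $w$ and $v$ onto the balls of radii $\kappa r_i$ and $\kappa s_j$. For $r_i>0$,

$$\|w_i-w_i'\|=\max(0,\|w_i\|-\kappa r_i)\le\frac{\|w_i\|^2}{4\kappa r_i}.$$

Since $\mathbb E\|w_i\|^4\le3r_i^4$, we get $\mathbb E\|w_i-w_i'\|^2\le r_i^2/9$, and this is trivial for $r_i=0$. Likewise $\mathbb E\|v_j-v_j'\|^2\le s_j^2/9$. Taking expectations in

$$\langle w,Av\rangle=\langle w',Av'\rangle+\langle w-w',Av\rangle+\langle w',A(v-v')\rangle$$

gives $\bar G\le\kappa^2G+\frac23\bar G$. Hence $\bar G\le\frac{81}{16}G\le6G$. □
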